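# The Exact Limit of Iterative Reweighting for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iteratively re-weighted least squares (IRLS), reweighted ℓ₁-minimization and iterative support detection all solve a sequence of convex programs, each designed from the solutions of the earlier ones. We determine the best sparsity-undersampling tradeoff that such methods can reach. The sensing matrix is Gaussian, the number of measurements is proportional to the signal length $n$, and the signal follows a two-state Gaussian mixture or, more generally, any i.i.d. law with a Gaussian component. We prove that, for some $c>0$, no sequence of $cn$ adaptively chosen convex programs improves by a fixed amount on the error of Bayesian approximate message passing, except with exponentially small probability. The programs are solved exactly. They may be nonsmooth, nonseparable and arbitrarily ill-conditioned, and the computation between them is unrestricted. For Bernoulli–Gaussian signals without noise this gives a sharp threshold, strictly above the information-theoretic one. Above it, a bounded number of programs recovers the signal exactly. Below it, a number of programs proportional to $n$ is necessary.**

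***Index Terms*—Compressed sensing, convex optimization oracles, Gaussian scale mixtures, iteratively re-weighted least squares, lower bounds, phase transitions.**

## I. Introduction

Many sparse recovery methods improve on ℓ₁-minimization by solving several convex problems in turn. Examples are IRLS for ℓ_τ-minimization [2], reweighted ℓ₁-minimization [3], iterative support detection [4], multi-stage convex relaxation [5], and pursuits with least squares steps [6].

Ravazzi and Magli [1] derived the weights of IRLS from a two-state Gaussian mixture. They established local quadratic convergence, and found experimentally that their schemes need fewer measurements than Basis Pursuit and classical IRLS. In their experiments the best mixture-based scheme performs about as well as iterative support detection, although the two solve very different programs. This raises the question of whether better weights, or better convex subproblems, can keep improving the tradeoff.

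Information theory leaves room for improvement. A signal with $pn$ nonzero Gaussian entries is determined by $pn+1$ measurements. Approximate message passing (AMP) [8], [9] with the optimal denoiser needs $\delta_\star n$ measurements, where $\delta_\star>p$ [10]. AMP is known to be optimal among first-order methods with a fixed number of iterations [12], [13]. That result does not settle our question. An exactly solved program, with weights that tend to zero or infinity, can do more than any fixed number of gradient steps. The number of reweightings may also grow with $n$.

In this paper we show that $\delta_\star$ is nevertheless the limit for this whole class of methods, as long as the number of programs is below a small multiple of $n$. We allow every convex program in the variables $z$ and $Az$, and every rule for choosing the next one. Our main result (Theorem 1) bounds the mean square error from below, with or without noise, and uses no complexity-theoretic assumption. Both the error bound and the order of the number of programs are optimal (Theorem 2).

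### A. Outline of the paper

Section II defines the signal model and the class of algorithms. Section III explains the idea of the proof and its relation to earlier work. Section IV states the results, and Section V discusses their scope. All proofs are in the Appendix.

### B. Notation and preliminary definitions

We write $\|\cdot\|$ for the Euclidean norm, $P_V$ for the orthogonal projection onto a subspace $V$, and $B_S$ for the columns of a matrix $B$ indexed by $S$. For a real random variable $X$ with law $P_X$ and an independent $Z\sim N(0,1)$, let
$$\mathrm{mmse}(s)=\mathbb E\big(X-\mathbb E[X\mid sX+\sqrt s\,Z]\big)^2,\qquad s>0.$$

**Definition 1.** *A polynomial is an $r$-sum of squares if it is a finite sum of squares of polynomials of degree at most $r$. A sequence of positive probabilities $q_n$ is subexponential if $\log(1/q_n)=o(n)$.*

Sequences may be indexed by any infinite set of integers $n$.

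## II. The sparse recovery problem

### A. Signal and measurements

We observe
$$y=Ax^\star+\sigma\xi_0,$$
where $A\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1/m)$ entries, $\xi_0$ is standard Gaussian, $\sigma\ge0$, and $m/n\to\delta\in(0,\infty)$. The variables $A,x^\star,\xi_0$ are independent.

**Assumption 1.** *The entries of $x^\star$ are i.i.d. with law*
$$P_X=(1-p)P_0+p\,N(0,\beta),$$
*where $p\in(0,1]$, $\beta>0$, and $P_0$ is any law with finite second moment.*

The two-state mixture of [1] is the case $P_0=N(0,\alpha)$ with $0\le\alpha<\beta$. For $\alpha=0$ it is the Bernoulli–Gaussian law.

### B. Recovery by a sequence of convex programs

**Definition 2 (Convex scheme).** *A convex scheme with $t$ calls knows $y$ and all parameters of the model, and accesses $A$ only as follows. At step $j\le t$ it uses the history*
$$\mathcal H_{j-1}=(y,z_1,w_1,\dots,z_{j-1},w_{j-1})$$
*to choose a closed proper convex function $f_j:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$. It then receives*
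$$z_j=\underset{z\in\mathbb R^n}{\arg\min}\ f_j(z,Az),\qquad w_j=Az_j. \tag{1}$$
*Its output $\widehat x$ is any function of $\mathcal H_t$. The scheme may use an independent random seed.*

If (1) has several minimizers, the one of least norm is returned. If no finite minimum is attained, the run fails. We require only measurability: $\widehat x$, and the Moreau envelopes of $f_j$ at each point, are Borel functions of the history and the seed.

One iteration of any IRLS method, including the three schemes of [1], is one call, with
$$f(z,w)=\sum_i\omega_iz_i^2\ \text{ if }w=y,\qquad f(z,w)=+\infty\ \text{ otherwise}.$$
Weighted and truncated ℓ₁-minimization, the Lasso, least squares on a candidate support, and versions constrained by a bound on $\|Az-y\|$ are also single calls. The choices $f=\|z-c\|^2$ and $f=\frac12\|z\|^2-\langle\lambda,w\rangle$ return $Ac$ and $A^\top\lambda$, respectively. First-order methods are therefore convex schemes too.

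## III. What a convex program reveals

### A. Basic idea

Let $V$ be the span of the solutions found so far, and suppose that $\mathrm{dist}(x^\star,V)^2=nD$. Define
$$s(D)=(\sigma^2+D/\delta)^{-1}.$$

The optimality conditions of the programs involve only a few products of $A$ and $A^\top$ with vectors. The rest of $A$ enters the law of the solutions through Jacobian determinants. These determinants can be extremely large or small, but each has low degree along a rank-one perturbation of $A$.

As a result, the likelihood of $x^\star$ is a Gaussian scale mixture, multiplied by a low-rank Gaussian factor and by a polynomial of degree $O(t)$. We show that for $t=o(n)$ the last two factors are negligible for a typical coordinate. That coordinate is then seen through a scalar Gaussian channel of precision $s(D)$, which forces $D\ge\mathrm{mmse}(s(D))$.

The values of $D$ that violate this inequality form forbidden intervals. Convexity prevents a single call from jumping over one of them.

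### B. Relation to prior literature

Khajehnejad et al. [7] proved that two reweighted ℓ₁ steps improve on Basis Pursuit for suitable amplitude laws. Precise asymptotics are known for IRLS with fresh measurements at each step [15], and for iterations that combine first-order and saddle point updates [16]. These works describe the behavior of given iterations.

The closest lower bounds are of two kinds. Celentano and Montanari [11] bound the error of a single least squares problem with a convex penalty. Celentano, Montanari and Wu [12], and Montanari and Wu [13], prove the optimality of Bayesian AMP among first-order methods with Lipschitz updates and a fixed number of iterations. Theorem 1 replaces each matrix–vector product by an arbitrary convex program, removes the regularity conditions on the updates, and allows a linear number of steps. The change of oracle matters, since one accurate least squares solve can require a linear number of products [14]. In exchange, we assume that the prior has a Gaussian component.

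Several ingredients come from elsewhere. Conditioning a Gaussian matrix on a few products is standard in AMP theory [9], [17], and likelihood arguments for matrix–vector queries appear in [18]. Our change of variables is of Kac–Rice type. Combining a forbidden interval with continuity follows the overlap gap method [19]. To our knowledge, the polynomial form of the likelihood after exact convex solves (Lemma 2), its consequence for estimation (Lemma 3), and the interpolation between programs (Lemma 5) are new.

## IV. Theoretical results

Define
$$D_\star=\sup\{D>0:\ \mathrm{mmse}(s(D))>D\},$$
with $D_\star=0$ if the set is empty.

**Theorem 1 (Limit of convex schemes).** *Let Assumption 1 hold and let $0\le D<D_\star$. There is $c>0$ such that, for all large $n$, every convex scheme with at most $cn$ calls satisfies*
$$\mathbb P\big(\|\widehat x-x^\star\|^2\le nD\big)\le e^{-cn}.$$

The proof occupies Appendices A–D. The next theorem combines Theorem 1 with known properties of AMP and ℓ₁-minimization to show that it is sharp. Let
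$$\delta_\star=\sup_{s>0}\ s\cdot\mathrm{mmse}(s).$$

**Theorem 2 (Exact tradeoff).** *Let $P_X$ be the two-state Gaussian mixture with $p\in(0,1)$.*

*(a) For all but countably many $\delta$, and every $D>D_\star$, a convex scheme with a bounded number of calls achieves $\|\widehat x-x^\star\|^2\le nD$ with probability tending to one.*

*Suppose now that $\alpha=\sigma=0$.*

*(b) If $\delta>\delta_\star$, a bounded number of calls recovers $x^\star$ exactly with probability tending to one.*

*(c) If $\delta<\delta_\star$, there is $c>0$ such that, for large $n$, every scheme with at most $cn$ calls satisfies $\mathbb P(\|\widehat x-x^\star\|^2\le cn)\le e^{-cn}$. If $\delta>p$, then $m$ calls suffice for exact recovery with probability tending to one.*

*(d) One has $\delta_\star>p$. Moreover, $\delta_\star\ge c_0\,p\log(1/p)$ for small $p$, with an absolute constant $c_0>0$.*

Thus, on the nonempty interval $p<\delta<\delta_\star$, the number of convex programs needed for recovery is of exact order $n$. For $p=0.4$, the numerical evaluation in [10] gives $\delta_\star\approx0.59$.

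Below $\delta_\star$, no choice of weights, smoothing schedule or support detection rule within Definition 2 brings IRLS close to the signal in $cn$ iterations. Part (d) shows that reweighting cannot remove the logarithm from the familiar $k\log(n/k)$ measurement count, where $k=pn$.

## V. Concluding remarks

We have identified the best sparsity-undersampling tradeoff, and the best mean square error, attainable with a sublinear number of convex programs. Exact subproblem solvers can accelerate convergence, as in [1], but they do not move the threshold below that of Bayesian AMP.

Some assumption on the amplitudes is necessary. If $P_X$ has finite support and $\sigma=0$, one call returns a row of $A$, and exhaustive search then determines $x^\star$ almost surely. We do not treat continuous amplitude laws without a Gaussian component.

The constant $c$ is not explicit, so the theorem makes no claim about methods such as orthogonal matching pursuit that use a linear number of steps. It also does not cover lifted semidefinite relaxations or lattice methods, which access $A$ in other ways. Finally, the law of $A$ matters: spatially coupled matrices allow recovery for every $\delta>p$ [10], [23].

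## Appendix

In Appendices A–D we write $x$ for the signal and multiply $A$ and $y$ by $\sqrt m$. This does not change the class of schemes. Thus $A$ has standard Gaussian entries and $y=Ax+\sigma\sqrt m\,\xi_0$.

### A. Reduction to smooth programs

A *regular scheme* is deterministic, and each of its functions $f_j$ is $C^2$ and strongly convex on $\mathbb R^{n+m}$. It observes $y=Ax+b\xi_0$, where
$$b>0,\qquad \sigma\sqrt m\le b\le\sigma\sqrt m+1 .$$
For some $\eta>0$, its answers are
$$z_j=\arg\min_z F_j(z),\qquad F_j(z)=f_j(z,Az+\eta\xi_j)-\eta\langle\xi_j',z\rangle,\qquad w_j=Az_j+\eta\xi_j. \tag{2}$$
Here $\xi_j,\xi'_j$ are independent standard Gaussian vectors that the scheme does not see. None of our estimates depends on $\eta$ or on the conditioning of $f_j$.

**Lemma 1.** *Fix $n$, a deterministic convex scheme with $t$ calls, and $\varepsilon>0$. There is a regular scheme with $t$ calls such that, outside an event of probability $\varepsilon$, either the given scheme fails or the two last answers are within distance $\varepsilon$.*

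*Proof:* We restrict all probabilities to the event that the given scheme does not fail. We use the following standard fact.

(F) If finite convex functions converge locally uniformly to a function with a unique minimizer, then their minimizers converge to it.

Call a rule *continuous* if it has the form $\sum_{i\le N}\chi_i(\mathcal H)g_i$. Here the $g_i$ are fixed smooth strongly convex functions, and the $\chi_i\ge0$ are continuous and sum to one. We show by induction on $j$ that $\mathcal H_j$ is a limit in probability of histories of schemes with continuous rules and exact answers. The case $j=0$ is trivial.

Let $e_l$ be the Moreau envelope of $f_j$ with parameter $1/l$. Then $e_l\uparrow f_j$. For $\kappa>0$, the minimizer of $e_l(z,Az)+\kappa\|z\|^2$ therefore converges, as $l\to\infty$, to that of $f_j(z,Az)+\kappa\|z\|^2$. The latter converges to $z_j$ as $\kappa\downarrow0$. At an arbitrarily small cost in probability and accuracy, we may thus replace $f_j$ by a finite convex function whose program has a unique solution.

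Finite convex functions form a separable metric space under locally uniform convergence, and the smooth strongly convex ones are dense in it. By (F), we may next replace the rule by one that takes finitely many smooth strongly convex values. By inner regularity of the law of $\mathcal H_{j-1}$ and Urysohn's lemma, this rule agrees with a continuous rule outside an event of arbitrarily small probability.

Fix that continuous rule. By (F), its answer depends continuously on the history supplied to it. Supplying a sufficiently accurate approximation of $\mathcal H_{j-1}$, given by the induction hypothesis, completes the induction.

Finally, fix a scheme with continuous rules and let $\eta\downarrow0$ and $b\downarrow\sigma\sqrt m$. By (F), the answers (2) converge almost surely to the exact ones. ∎

### B. The likelihood after $t$ programs

We say that a function of $x\in\mathbb R^n$ has *type $(s,r)$* if it is proportional to
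$$\exp\Big(\langle\theta,x\rangle-\frac s2\|x\|^2-\frac12\|Bx\|^2\Big)\,Q(x), \tag{3}$$
where $\operatorname{rank}B\le r$ and $Q$ is an everywhere positive $r$-sum of squares.

**Lemma 2.** *Consider a regular scheme with $t\ge1$ calls, and fix $s_0>0$. Put $V=\operatorname{span}(z_1,\dots,z_t)$ and $h=P_{V^\perp}x$. There is an observation $O$, which includes a number $\mathsf s$ and a vector $\widetilde x$, with the following properties.*

*(i) $\mathsf s=\chi/(b^2+\|h\|^2)$, where, given $x$, $A$ and the history, $\chi$ is chi-square with $M\in[m,m+4t]$ degrees of freedom.*

*(ii) $\widetilde x=P_Vx+s_0^{-1/2}P_Vg$, where $g$ is standard Gaussian and independent of $x$, $A$, the history and $\mathsf s$.*

*(iii) The laws of $O$ given $x$ have densities with respect to a common σ-finite measure. On $\{\mathsf s\le s_0\}$ the density, as a function of $x$, has type $(s_0,2t+1)$.*

*Proof:* *Step 1: the density of the history.* Write $(u_j,\lambda_j)=\nabla f_j(z_j,w_j)$ and $H_j=\nabla^2f_j(z_j,w_j)$. These are functions of the history. Equations (2) are equivalent to
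$$w_j-Az_j=\eta\xi_j,\qquad u_j+A^\top\lambda_j=\eta\xi_j'.$$
Fix $A$ and $\mathcal H_{j-1}$. By strong convexity, the left-hand sides define a $C^1$ bijection of $\mathbb R^{n+m}$ in the variable $(z_j,w_j)$. Substituting $w_j=Az_j+e$ shows that its absolute Jacobian is
$$J_j(A)=\det\left(\begin{bmatrix}I\\A\end{bmatrix}^{\!\top}H_j\begin{bmatrix}I\\A\end{bmatrix}\right)>0 .$$
Let $\varphi_a$ denote the centered Gaussian density with covariance $a^2I$. Given $x$ and $A$, the history $\mathcal H_t$ has Lebesgue density
$$\varphi_b(y-Ax)\prod_{j\le t}\varphi_\eta(w_j-Az_j)\,\varphi_\eta(u_j+A^\top\lambda_j)\,J_j(A). \tag{4}$$

*Step 2: revealing part of $A$.* Let
$$U=\operatorname{span}(y,\lambda_1,\dots,\lambda_t)+AV,\qquad A_0=P_UA,\qquad A_1=P_{U^\perp}A .$$
Then $\dim U\le2t+1$ and $A_1=P_{U^\perp}AP_{V^\perp}$.

Take as reference measure the product of Lebesgue measure on histories and the Gaussian law of $A$. Under it, for a fixed history, $U$ is determined by $AP_V$, which is independent of $AP_{V^\perp}$. Hence, given $(\mathcal H_t,U,A_0)$, the block $A_1$ is a standard Gaussian map from $V^\perp$ to $U^\perp$.

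We have $Az_j=A_0z_j$ and $A^\top\lambda_j=A_0^\top\lambda_j$, and also
$$\|y-Ax\|^2=\|y-A_0x\|^2+\|A_1h\|^2 .$$
By (4), the likelihood of $(\mathcal H_t,U,A_0)$ is proportional, as a function of $x$, to
$$e^{-\|y-A_0x\|^2/2b^2}\ \mathbb E_{A_1}\Big[e^{-\|A_1h\|^2/2b^2}\prod_{j}J_j(A_0+A_1)\Big]. \tag{5}$$

*Step 3: the determinants give a polynomial.* Put $\varrho=b^2+\|h\|^2$ and $m'=m-\dim U$. The Gaussian factor inside the expectation in (5) has mean $(b^2/\varrho)^{m'/2}$. Tilting by it changes the row covariance of $A_1$ on $V^\perp$ to $I-hh^\top/\varrho$. The tilted law is therefore that of
$$A_1-(A_1h+b\xi)h^\top/\varrho ,$$
where $\xi$ is an independent standard Gaussian vector in $U^\perp$.

By the Cauchy–Binet formula, $J_j(A)$ is the sum of the squared maximal minors of $H_j^{1/2}\begin{bmatrix}I\\A\end{bmatrix}$. Under a rank-one update $vh^\top$, a minor changes by a bilinear function of $(v,h)$. After the substitution above, $\varrho$ times each minor is thus a polynomial in $x$ of degree at most 2.

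It follows that $\varrho^{2t}\prod_jJ_j$ is a positive $2t$-sum of squares. So is its expectation $Q(x)$ over $(A_1,\xi)$, as one sees by averaging the positive semidefinite Gram matrices that represent it. Therefore (5) is proportional to
$$e^{-\|y-A_0x\|^2/2b^2}\,\varrho^{-M/2}\,Q(x),\qquad M=m'+4t\in[m,m+4t]. \tag{6}$$

*Step 4: revealing the scale.* Draw $\mathsf s$ as in (i). Its conditional density is proportional to $\varrho^{M/2}\mathsf s^{M/2-1}e^{-\mathsf s\varrho/2}$. Including $\mathsf s$ in the observation therefore replaces $\varrho^{-M/2}$ in (6) by $e^{-\mathsf s\|h\|^2/2}$.

Finally, include $\widetilde x$ and the vector $\sqrt{(s_0-\mathsf s)_+}\,h+P_{V^\perp}g$. On $\{\mathsf s\le s_0\}$, these add to the exponent an affine function of $x$ and the term
$$-\frac{s_0}2\|P_Vx\|^2-\frac{s_0-\mathsf s}2\|h\|^2 .$$
The result has the form (3), with $s=s_0$ and $B=A_0/b$. ∎

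### C. Forbidden distances

**Lemma 3.** *Let Assumption 1 hold, fix $s>0$, and let $1\le r=o(n)$. Let $O$ be an observation of $x$, and let $\mathcal E$ be an event determined by $O$ that has subexponential probability. Suppose that on $\mathcal E$ the likelihood has type $(s,r)$. Then every estimator $\widetilde x(O)$ satisfies*
$$\liminf_{n\to\infty}\ \frac1n\,\mathbb E\big[\|x-\widetilde x\|^2\mid\mathcal E\big]\ge\mathrm{mmse}(s).$$

*Proof:* *Step 1: the likelihood of one coordinate.* Let $S$ be the set of coordinates drawn from the component $N(0,\beta)$. Give coordinate $j$ the label $\zeta_j=*$ if $j\in S$, and the label $\zeta_j=x_j$ otherwise. The *context* of $i$ is
$$\mathcal C_i=(O,(\zeta_j)_{j\ne i}).$$

Work on $\mathcal E$, and put $a=s+1/\beta$ and $S_i=S\cup\{i\}$. Fix the coordinates outside $S_i$ at their labels. Multiply the exponential factor of (3) by $\prod_{j\in S_i}e^{-x_j^2/2\beta}$ and normalize. This gives a Gaussian law $\gamma$ on $\mathbb R^{S_i}$, determined by $\mathcal C_i$, with covariance
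$$C=(aI+B_{S_i}^\top B_{S_i})^{-1}\preceq I/a .$$
Write its $i$-th marginal as
$$\gamma_i=N\Big(\frac{\vartheta_i}{a+\kappa_i},\ \frac1{a+\kappa_i}\Big),\qquad\kappa_i\ge0,$$
and put $Q_i(u)=\mathbb E_\gamma[Q\mid x_i=u]/\mathbb E_\gamma Q$.

Integrate out the coordinates in $S\setminus\{i\}$. The law of $(x_i,\zeta_i)$ given $\mathcal C_i$ is then its prior law multiplied by $L_i(x_i)/Z_i$, where
$$L_i(u)=e^{\vartheta_iu-(s+\kappa_i)u^2/2}\,Q_i(u),\qquad Z_i=\int L_i\,dP_X. \tag{7}$$
In particular, given $\mathcal C_i$ and $i\in S$, the law of $x_i$ is $Q_i\gamma_i$.

*Step 2: two bounds that are uniform in $B$ and $Q$.* For all $i\in S$ the law $\gamma$ is the same. The matrix $I-aC$ has rank at most $r$ and eigenvalues in $[0,1]$. Taking its trace gives
$$\sum_{i\in S}\frac{\kappa_i}{a+\kappa_i}\le r. \tag{8}$$

Write $Q=\sum_lq_l^2$ with $\deg q_l\le r$. Expansion in Hermite polynomials gives $\mathbb E_\gamma[\nabla q_l^\top C\nabla q_l]\le r\,\mathbb E_\gamma q_l^2$. By the Cauchy–Schwarz inequality,
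$$\mathbb E_\gamma\big[\nabla Q^\top C\,\nabla Q/Q\big]\le4r\,\mathbb E_\gamma Q .$$
Under $\gamma$, changing the conditioning value of $x_i$ translates the conditional law in the direction $Ce_i/C_{ii}$. Hence
$$Q_i'(u)=\frac{\mathbb E_\gamma[(C\nabla Q)_i\mid x_i=u]}{C_{ii}\,\mathbb E_\gamma Q}.$$
Put $\mathcal J_i=\int (Q_i')^2/Q_i\,d\gamma_i$. Conditional Cauchy–Schwarz and $C^2\preceq C/a$ now give
$$\sum_{i\in S}\frac{\mathcal J_i}{(a+\kappa_i)^2}\le\frac{\mathbb E_\gamma[\|C\nabla Q\|^2/Q]}{\mathbb E_\gamma Q}\le\frac{4r}a. \tag{9}$$

Let $\varepsilon=\sqrt{r/n}$. Call $\mathcal C_i$ *good* if $\kappa_i\le\varepsilon$ and $\mathcal J_i\le\varepsilon$. By (8) and (9), all but $O(r/\varepsilon)=o(n)$ indices in $S$ have a good context.

*Step 3: good contexts.* Since $\int Q_i\,d\gamma_i=1$, the Gaussian Poincaré inequality gives, for a good context,
$$\int\big((\sqrt{Q_i})'\big)^2d\gamma_i\le\frac\varepsilon4,\qquad\int(\sqrt{Q_i}-1)^2d\gamma_i\le\frac{\varepsilon}{2a}. \tag{10}$$
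If also $|\vartheta_i|\le K$, the density of $\gamma_i$ on $[-K,K]$ is bounded below in terms of $K$ and $a$. By (10) and the one-dimensional Sobolev inequality, $Q_i\to1$ uniformly on that interval. Hence, if $K_n\to\infty$ slowly enough,
$$L_i(u)=(1+o(1))\,e^{\vartheta_iu-su^2/2} \tag{11}$$
uniformly over good contexts with $|\vartheta_i|\le K_n$ and over $|u|\le K_n$.

From now on $i$ is uniform on $\{1,\dots,n\}$, and $\mathbb P',\mathbb E'$ denote probability and expectation given $\mathcal E$. The relative entropy of $(x,\zeta)$ under $\mathbb P'$ with respect to its product prior is at most $\log(1/\mathbb P(\mathcal E))=o(n)$. By superadditivity, convexity and Pinsker's inequality,
$$\text{the }\mathbb P'\text{-law of }(x_i,\zeta_i)\text{ converges to the prior in total variation.} \tag{12}$$

Let $G$ be the event that $\mathcal C_i$ is good and $|\vartheta_i|\le K_n$. We claim that
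$$\mathbb P'(i\in S,\ G^c)\to0. \tag{13}$$
Step 2 handles the contexts that are not good. For a good context, (10) shows that $Q_i\gamma_i$ is within $o(1)$ of $\gamma_i$ in total variation. If in addition $|\vartheta_i|>K_n$ and $i\in S$, then $|x_i|\ge K_n/(a+1)$ with conditional probability at least $\frac12-o(1)$. By (12), $x_i$ is tight, and (13) follows.

*Step 4: identifying the scalar channel.* Define a finite measure on $\mathbb R$ and its Laplace transform by
$$\nu_n(\cdot)=\mathbb E'\big[Z_i^{-1};\,G,\ \vartheta_i\in\cdot\,\big],\qquad M_n(u)=\int e^{\vartheta u}\,\nu_n(d\vartheta).$$
Let $\phi$ be the density of $N(0,\beta)$. By (7) and (11), uniformly over Borel sets $F\subseteq[-K_n,K_n]$,
$$\mathbb P'(i\in S,\ G,\ x_i\in F)=(1+o(1))\,p\int_FM_n(u)e^{-su^2/2}\phi(u)\,du .$$
By (12) and (13), the left side equals $p\int_F\phi+o(1)$, again uniformly in $F$.

Thus $M_n(u)\to e^{su^2/2}$ in $L^1$ on compact intervals. The $M_n$ are convex, so the convergence is also pointwise. Pointwise convergence of moment generating functions implies weak convergence [20]. Hence $\nu_n$ has total mass tending to one and converges weakly to $N(0,s)$.

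*Step 5: the error.* For $T\in(0,\infty]$ define
$$R_T(\vartheta)=\min_{v\in\mathbb R}\int_{|u|\le T}(u-v)^2e^{\vartheta u-su^2/2}\,P_X(du).$$
This function is continuous and nonnegative. The estimate $\widetilde x_i$ is determined by $i$ and $\mathcal C_i$. For finite $T$, (7) and (11) therefore give
$$\mathbb E'(x_i-\widetilde x_i)^2\ge(1-o(1))\int R_T\,d\nu_n .$$
Let $n\to\infty$ and then $T\to\infty$. Since $R_T\uparrow R_\infty$, the lower limit is at least $\int R_\infty\,dN(0,s)$.

Given $X=u$, the variable $sX+\sqrt sZ$ has density $e^{\vartheta u-su^2/2}$ with respect to $N(0,s)$. The last integral is thus $\mathrm{mmse}(s)$. ∎

Now fix numbers
$$0<D_0<D_1<D_2<D_3<\mathrm{mmse}(s(D_0)). \tag{14}$$
For a regular scheme, let $d_j=\mathrm{dist}(x,\operatorname{span}(z_1,\dots,z_j))$, with $d_0=\|x\|$. Let $\pi_n(t)$ be the supremum of
$$\mathbb P(nD_1<d_j^2<nD_2)$$
over all regular schemes and all $1\le j\le t$.

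**Lemma 4.** *If $t=o(n)$, then $\pi_n(t)$ is not subexponential along any subsequence.*

*Proof:* Suppose otherwise. Then there are regular schemes with $o(n)$ calls for which the event $nD_1<\|h\|^2<nD_2$ has subexponential probability. Apply Lemma 2 with $s_0=s(D_0)$, and let
$$\mathcal E=\{s(D_3)\le\mathsf s\le s(D_0)\}.$$
We have $M/m\to1$ and $b^2/m\to\sigma^2$. By chi-square concentration, $\mathcal E$ has conditional probability $1-o(1)$ whenever $\|h\|^2/n\in(D_1,D_2)$. So $\mathbb P(\mathcal E)$ is subexponential.

For each $\varepsilon>0$, the quantity $\mathbb E[\chi;\,\chi>(1+\varepsilon)m]$ is exponentially small. Hence $\mathbb E[\chi\mid\mathcal E]\le(1+o(1))m$. By Lemma 2(i) and (ii),
$$\frac1n\mathbb E\big[\|x-\widetilde x\|^2\mid\mathcal E\big]\le\frac1n\left(\frac{\mathbb E[\chi\mid\mathcal E]}{s(D_3)}-b^2+\frac t{s_0}\right)\le D_3+o(1).$$
This contradicts Lemma 3 and (14). ∎

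### D. A convex program cannot jump over the interval

Let $\bar D=(D_1+D_2)/2$.

**Lemma 5.** *There is $C=C(D_1,D_2)$ such that, for large $n$, every regular scheme, every $1\le j\le t\le n/2$ and every $K\ge1$ satisfy*
$$\mathbb P\big(\|x\|^2\le nK,\ \ d_{j-1}^2\ge n\bar D>d_j^2\big)\le Cn^2K^2\,\pi_n(t). \tag{15}$$

*Proof:* Let $V=\operatorname{span}(z_1,\dots,z_{j-1})$ and $h=P_{V^\perp}x$. Let $g$ be a uniform unit vector in $V^\perp$, generated from an independent seed. For $\rho>0$ define the convex cone
$$\Gamma_\rho=\{v\in V^\perp:\ \|v-\langle v,g\rangle g\|\le\rho\langle v,g\rangle\}.$$
With $F_j$ as in (2), put $\widetilde F(v)=\min_{z\in V}F_j(z+v)$ for $v\in V^\perp$. This function is differentiable and strongly convex, and its minimizer is $v^\star=P_{V^\perp}z_j$. Let $v(\rho)$ be its minimizer over $\Gamma_\rho$. We follow $v(\rho)$ as the cone opens.

*Step 1: choice of the axis.* Put $e=(D_2-D_1)/4$, and condition on a run belonging to the event in (15). Then $v^\star\ne0$, so $\langle\nabla\widetilde F(0),v^\star\rangle<0$. With probability at least $1/5$ over $g$,
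$$\langle\nabla\widetilde F(0),g\rangle<0,\qquad\langle g,v^\star\rangle\ge\frac{\|v^\star\|}n,\qquad\langle g,h\rangle^2\le\frac e{\bar D}\|h\|^2. \tag{16}$$
Indeed, $-\nabla\widetilde F(0)$ and $v^\star$ form an acute angle, so $g$ has positive inner product with both with probability at least $1/4$. The two size requirements cost $o(1)$, because $\dim V^\perp\ge n/2$.

*Step 2: the direction moves slowly.* Assume (16). Since $g$ is a descent direction, $\widetilde F(v(\rho))<\widetilde F(0)$. Thus $v(\rho)\neq0$, and we can define $\bar v(\rho)=v(\rho)/\langle v(\rho),g\rangle$. We claim that
$$\|\bar v(\rho')-\bar v(\rho)\|^2\le\rho'^2-\rho^2\qquad(0<\rho<\rho'). \tag{17}$$

Consider the set
$$\mathcal K=\{v\in V^\perp:\ \langle v,g\rangle=1,\ \ \widetilde F(\lambda v)\le\widetilde F(v(\rho))\text{ for some }\lambda>0\}.$$
It is convex, being a section of the cone generated by a sublevel set, and it contains $\bar v(\rho')$. By uniqueness of $v(\rho)$, its only point within distance $\rho$ of $g$ is $\bar v(\rho)$.

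If $\|\bar v(\rho)-g\|<\rho$, convexity forces $\mathcal K=\{\bar v(\rho)\}$, and (17) is trivial. Otherwise $\|\bar v(\rho)-g\|=\rho$. As $\bar v(\rho)$ is the point of $\mathcal K$ nearest to $g$,
$$\|\bar v(\rho')-\bar v(\rho)\|^2\le\|\bar v(\rho')-g\|^2-\rho^2\le\rho'^2-\rho^2 .$$
This proves (17). It also holds for $\rho=0$ if we set $\bar v(0)=g$.

*Step 3: some cone lands in the interval.* Put $\Delta=(e/4K)^2$, $L=\lceil n^2/\Delta\rceil$ and $\rho_l=\sqrt{l\Delta}$. For $0\le l\le L$ define
$$a_l=\mathrm{dist}\big(x,V+\mathbb R\bar v(\rho_l)\big)^2=\|h\|^2-\frac{\langle h,\bar v(\rho_l)\rangle^2}{\|\bar v(\rho_l)\|^2}.$$
The vectors $\bar v(\rho_l)$ have norm at least one, and normalization is 1-Lipschitz on such vectors. By (17),
$$|a_{l+1}-a_l|\le2\|h\|^2\sqrt\Delta\le ne/2 .$$
By (16), $a_0\ge n(\bar D-e)$, so $a_1>nD_1$. Also $v^\star\in\Gamma_{\rho_L}$, so $a_L=d_j^2<nD_2$. The first $l\ge1$ with $a_l<nD_2$ therefore satisfies $a_l\in(nD_1,nD_2)$.

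*Step 4: each cone is reached by regular schemes.* Fix $l\ge1$, and define
$$\psi(z)=\int\big(\langle u,z\rangle-\rho_l\langle g,z\rangle\big)_+^3\,du,$$
where $u$ is uniform on the unit sphere of $(V+\mathbb Rg)^\perp$. This function is convex and $C^2$. It vanishes exactly when $P_{V^\perp}z\in\Gamma_{\rho_l}$.

Replace the $j$-th program by $f_j(z,w)+N\psi(z)$, keeping the same $\xi_j,\xi_j'$. For each fixed seed this is a regular scheme. As $N\to\infty$, the $V^\perp$-component of its answer tends to $v(\rho_l)$. Since the interval is open, Fatou's lemma gives
$$\mathbb P\Big(v(\rho_l)\ne0,\ \ nD_1<\mathrm{dist}\big(x,V+\mathbb Rv(\rho_l)\big)^2<nD_2\Big)\le\pi_n(t).$$

By Steps 1 and 3 and a union bound over $l$, the left side of (15) is at most $5L\,\pi_n(t)$. ∎

*Proof of Theorem 1:* By the definition of $D_\star$, we can choose numbers as in (14) with $D_0>D$.

Suppose the theorem fails. Along a subsequence there are then schemes with $o(n)$ calls for which $q_n=\mathbb P(\|\widehat x-x\|^2\le nD)$ is subexponential. By fixing the seed we may take them to be deterministic. Add a last call with $f(z,w)=\|z-\widehat x\|^2$, whose answer is $\widehat x$. Lemma 1 now gives regular schemes with $t=o(n)$ calls such that
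$$\mathbb P(d_t^2<n\bar D)\ge q_n/2 .$$

Since $\bar D<\mathbb EX^2$, the Chernoff bound for nonnegative variables shows that $\mathbb P(d_0^2<n\bar D)$ is exponentially small. It is thus at most $q_n/8$ for large $n$. With $K=1+8\,\mathbb EX^2/q_n$, Markov's inequality gives $\mathbb P(\|x\|^2>nK)\le q_n/8$.

Consequently, with probability at least $q_n/4$, the event in (15) occurs for some $j\le t$. By Lemma 5,
$$\pi_n(t)\ge\frac{q_n}{4Ct\,n^2K^2}.$$
The right side is subexponential, which contradicts Lemma 4. ∎

### E. Proof of Theorem 2

We return to the normalization of Section II.

*(a)* We use state evolution [9, Theorem 1] in the following form. Run AMP from zero with Lipschitz denoisers $g_j$. For each fixed $j$, its normalized squared error converges in probability to $E_j$, where
$$E_0=\mathbb EX^2,\qquad E_{j+1}=\mathbb E\big(g_j(X+s(E_j)^{-1/2}Z)-X\big)^2 .$$
Each iteration takes two calls.

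For the two-state mixture the posterior variance is bounded, so the posterior mean is Lipschitz. With this denoiser, $E_{j+1}=\mathrm{mmse}(s(E_j))$. The sequence decreases to $D_+(\delta)$, the largest positive solution of $\mathrm{mmse}(s(D))\ge D$, or to $D_+(\delta)=0$ if there is none.

Since mmse is strictly decreasing, $D_\star(\delta)\le D_+(\delta)\le D_\star(\delta')$ for all $\delta'<\delta$. Hence $D_+=D_\star$ at every continuity point of the monotone function $D_\star$. This proves (a).

*(d)* By scaling, take $\beta=1$. Let $\phi_0$ be $1-p$ times the density of $N(0,1/s)$, and let $\phi_1$ be $p$ times the density of $N(0,1+1/s)$. Conditioning on the mixture component gives
$$\mathrm{mmse}(s)=\frac p{1+s}+\Big(\frac s{1+s}\Big)^2\int u^2\,\frac{\phi_0(u)\phi_1(u)}{\phi_0(u)+\phi_1(u)}\,du .$$
The last fraction is at least $\frac12\min(\phi_0,\phi_1)$.

For fixed $p$ and large $s$, the range $1\le\sqrt s\,u\le2$ contributes at least a constant times $s^{-3/2}$ to the integral. Hence $s\cdot\mathrm{mmse}(s)>p$ for large $s$.

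For small $p$, take $s=\log(1/p)$. On $[\frac12,1]$ we have $\phi_0\ge\phi_1\ge c'p$ with an absolute constant $c'>0$. This gives $\delta_\star\ge c_0\,p\log(1/p)$.

*(b)* Here $E_{j+1}\le(\delta_\star/\delta)E_j$. A bounded number of calls therefore gives an estimate $\widehat x$ with arbitrarily small normalized error.

Let $S=\operatorname{supp}x^\star$ and $T=\{i:|\widehat x_i|>u\}$. Then
$$|T\,\triangle\,S|\le\|\widehat x-x^\star\|^2/u^2+\#\{i:0<|x_i^\star|\le2u\}.$$
For any $\varepsilon>0$, we can thus choose first $u$ and then the number of iterations so that $|T\triangle S|\le\varepsilon n$ with probability tending to one. The last call is the truncated program of [4],
$$\min\|z_{T^c}\|_{\ell_1}\quad\text{subject to}\quad Az=y. \tag{18}$$

Condition on $x^\star$ with $|S|=(p+o(1))n$, and first take $T$ to be any fixed set with $|T\triangle S|\le\varepsilon n$. By (d), $\delta>p$. For small $\varepsilon$, projecting out the range of $A_T$ leaves a Gaussian matrix with at least $(\delta-p)n/2$ rows.

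After normalization, this matrix has restricted isometry constant of order $2\lceil\varepsilon n\rceil$ below $\sqrt2-1$, except with probability $e^{-c_1n}$ [21]. Here $c_1>0$ does not depend on $\varepsilon$ once $\varepsilon$ is small. Under that condition ℓ₁-minimization recovers every $\varepsilon n$-sparse vector [22]. As $A_T$ is almost surely injective, (18) returns $x^\star$.

There are $\exp(O(\varepsilon\log(1/\varepsilon))\,n)$ such sets $T$. For small $\varepsilon$, a union bound covers all of them, including the one chosen by the scheme.

*(c)* If $\delta<\delta_\star$, choose $s$ with $s\cdot\mathrm{mmse}(s)>\delta$. Then $D_\star\ge\delta/s>0$, and Theorem 1 applies.

For the second claim, $m$ calls return all rows of $A$. If $\delta>p$, then $|S|<m$ with probability tending to one. In that case, almost surely, $y$ lies in the span of no set of fewer than $m$ columns that omits an element of $S$. Exhaustive search for the sparsest solution therefore returns $x^\star$. ∎

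## References

[1] C. Ravazzi and E. Magli, "Gaussian mixtures based IRLS for sparse recovery with quadratic convergence," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Comm. Pure Appl. Math.*, vol. 63, 2010.

[3] E. J. Candès, M. B. Wakin, and S. P. Boyd, "Enhancing sparsity by reweighted ℓ₁ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[4] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sci.*, vol. 3, 2010.

[5] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[6] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[7] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," arXiv:1111.1396.

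[8] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[9] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[11] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[12] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[13] A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101.

[14] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

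[15] C. Kaushik, J. Romberg, and V. Muthukumar, "Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks," in *Proc. NeurIPS*, 2024.

[16] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," preprint, 2025.

[17] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[18] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[19] D. Gamarnik, "The overlap gap property: A topological barrier to optimizing over random structures," *Proc. Natl. Acad. Sci. USA*, vol. 118, 2021.

[20] J. H. Curtiss, "A note on the theory of moment generating functions," *Ann. Math. Statist.*, vol. 13, 1942.

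[21] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[22] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, vol. 346, 2008.

[23] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.
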